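# How Many Rounds of Screening Does Sparse Clustering of Non-spherical Gaussian Mixtures Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of two non-spherical Gaussians, a feature can be relevant for clustering although its own distribution carries no signal. Azizyan, Singh and Wasserman find such features by fitting a mixture to every pair of the $d$ coordinates. We ask what is possible when only $o(d^2)$ pairs are ever observed together, chosen adaptively in $r$ rounds. We determine the limiting minimax misclustering rate exactly, for every $r$, sparsity $s$ and variance bound $D$, with no assumption on the largest eigenvalue of the covariance. At signal energy $\rho$ it equals $\Phi(-\sqrt\rho\tanh\Theta_r)$, where $\Theta_r$ is explicit and $\Theta_r\approx\sqrt{2r^3/((D-1)s)}$. The number of rounds needed therefore grows as the cube root of the number of relevant features. With a constant factor more rounds, $O(d\log d)$ pairs suffice, both for clustering and for exact recovery of the relevant features.

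## 1 Introduction

High-dimensional data are often clustered in two steps: screen the features, then fit a mixture to those that remain. Azizyan, Singh and Wasserman [1] point out that screening one coordinate at a time fails for non-spherical components. Their remedy has a notable property. It reads the data only through univariate and bivariate marginals, so it works even if each sample reveals just two features. This matters when a specimen can be assayed for only a few markers, or a respondent asked only a few questions. However, it needs all $\binom d2$ pairs.

Their example suggests a cheaper design. It has one feature with separated means, and a second that is relevant only because it is correlated with the first. Marginal screening finds the first feature. A second round, which pairs that feature with every other, finds the second at a cost of $d$ pairs. But a third relevant feature may hide behind the second, and a fourth behind the third. Our question is **how deep the signal can be hidden**: how much of it can $r$ rounds of screening be sure to find without examining a constant fraction of all pairs?

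**Related work.** Later theory for sparse non-spherical mixtures covers detection and selection [3], optimal rates for suitably initialized EM [4], and computational barriers [5]. It assumes that all features are observed together. The pairwise fits in [1] come from Hardt and Price [2]. Clustering with adaptively chosen single features is studied in [6].

In supervised learning, Bickel and Levina [7] computed the worst-case cost of ignoring correlations. Iterated screening was proposed in [8], and screening along a correlation graph appears in [9]. Learning from a few attributes per sample goes back to [10]. The closest guarantee we know is that of Murata and Suzuki [11] for sparse regression. Their sample size is nearly linear in $d$, and their number of rounds is proportional to a restricted condition number, which in our setting can be of order $Ds$. Even the square root of that number would not be optimal. Qian and Singer [12] use $O(\log d)$ rounds of a stronger oracle, with an approximation ratio that tends to zero as the conditioning worsens.

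Tridiagonal hard instances and Chebyshev bounds are classical for iterative solvers [13, 14]. An exponent analogous to ours occurs in matrix games: finding a separator of margin $\epsilon$ takes $\tilde\Theta(\epsilon^{-2/3})$ matrix-vector products for deterministic algorithms. The lower bound is due to Kornowski and Shamir, and the upper bound to Karmarkar, O'Carroll and Sidford (see [15]). That result concerns a different oracle and holds up to logarithms.

Our proofs borrow four ideas: Clarkson's sampling of constraints [16], orthogonal matching pursuit and its analysis through unselected coefficients [17], the energy increment argument of regularity lemmas, and the image attenuation of two-port electrical networks.

**Contributions.**

- We find the exact limiting minimax misclustering rate of $r$-round screening with $o(d^2)$ pairs. The lower bound is unconditional, and holds even with unlimited labelled samples.
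- We deduce a cube-root law with its sharp constant. For large $s$, retaining a fraction $\tanh^2x$ of the signal takes $(1+o(1))\big((D-1)sx^2/2\big)^{1/3}$ rounds.
- We give an efficient method that uses $O(d\log d)$ pairs and the optimal order of rounds, and that also recovers the relevant features.

Section 2 describes the model, Section 3 the algorithms, and Section 4 the results and proofs. Section 5 lists what remains open.

## 2 Problem Setup and Assumptions

**A1)** *Data generating model:* $Y$ is a uniform random sign and $X\mid Y\sim\mathcal N(\mu_0+Y\Delta,\Sigma)$ in $\mathbb R^d$.

As in [1], a clustering $\psi:\mathbb R^d\to\{\pm1\}$ has misclustering rate $\Upsilon(\psi)=\min_\pm\mathbb P(\psi(X)\ne\pm Y)$. For $T\subseteq[d]$ let
$$\rho(T)=\Delta_T^\top\Sigma_{TT}^{-1}\Delta_T,\qquad \rho=\rho([d])>0,\qquad E(T)=\rho-\rho(T).$$
The best clustering that depends only on $X_T$ has $\Upsilon=\Phi(-\sqrt{\rho(T)})$, where $\Phi$ is the standard normal CDF. Thus $E(T)$ is the signal energy lost by keeping only $T$.

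**A2)** *Sparsity of relevant features:* The support $S$ of $\beta=\Sigma^{-1}\Delta$ has $|S|\le s\le d$.

**A3)** *Bounded variances:* $\Sigma\succeq I$ and $\Sigma_{jj}\le D$ for all $j$, where $D>1$.

The lower bound in (A3) is stronger than the restricted eigenvalue condition of [1]. On the other hand, we drop their bound on $\|\Sigma\|_2$, which may now be of order $d$. Note that $\|\beta\|_2^2\le\rho$. The last assumption is used only in Section 4.1.

**A4)** *Signal strength along each relevant feature:* $\min_{j\in S}\beta_j^2\ge\gamma\rho/s$, where $0<\gamma\le1$.

The parameters $s,D,\rho,\gamma$ are treated as known.

**Procedures.** An *$r$-round procedure* may be randomized. In each round it uses the past to choose a finite list of panels, which are subsets of $[d]$. For each panel it sees a fresh draw of $X$ restricted to that panel. After round $r$ it selects $\hat T\subseteq[d]$. It may then take further samples of features in $\hat T$ for a final fit, and it returns a clustering $\hat\psi$ that depends only on $X_{\hat T}$.

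In each round, count the pairs $\{i,j\}$ that share a panel, allowing $i=j$. The procedure has *cost* $Q$ if these counts plus $|\hat T|^2$ never total more than $Q$. In particular, $n$ samples of at most $m$ features each contribute at most $nm^2$.

**Notation.** Let $\langle u,v\rangle=u^\top\Sigma v$, with norm $\|\cdot\|_\Sigma$. In this inner product, let $P_A$ be the orthogonal projection onto the vectors supported on $A$, and let $P_A^\perp=I-P_A$. Put $v_0=\beta$ and $v_j=e_j$ for $j\in[d]$, and define the partial covariances
$$c_A(i,j)=\langle P_A^\perp v_i,v_j\rangle .$$
Then $c_\emptyset(0,j)=\Delta_j$ and $c_A(0,0)=E(A)$. Finally, set $M=\max(D,\rho)$ and $\nu(\tau)=DM/\tau^2$.

## 3 Proposed Method

To *measure* a pair $\{i,j\}$ is to take $n_0$ samples of $(X_i,X_j)$. Each pair is measured at most once. Let $\Pi=\Delta\Delta^\top$. If $Z=u^\top(X-X')$ for independent draws $X,X'$, then
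$$\mathbb EZ^2=2u^\top(\Sigma+\Pi)u,\qquad 3(\mathbb EZ^2)^2-\mathbb EZ^4=4(u^\top\Pi u)^2. \tag{1}$$
We estimate these moments for $u=e_i\pm e_j$, and the coordinates of $\mu_0$, by median of means. Solving (1) and polarizing gives $\hat\Sigma_{ij}$ and $\hat\Pi_{ij}$. Negative numbers are replaced by zero before taking square roots.

For $j\in[d]$, the vector $w=P_A^\perp e_j$ is a function of $\Sigma_{AA}$ and $\Sigma_{Aj}$. We have $c_A(i,j)=(\Sigma w)_i$ for $i\ge1$, and $c_A(0,j)^2=w^\top\Pi w$. Let $\hat c_A(i,j)$ be the resulting plug-in estimate of $|c_A(i,j)|$. It uses only pairs of features in $A\cup\{i,j\}$.

Both algorithms are built from three subroutines.

1. $\mathrm{Reduce}(i,A,T,\tau)$: while some $j\in T$ has $\hat c_A(i,j)>2\tau$, add one such $j$ to $A$. Return $A$.
2. $\mathrm{Flag}(i,A,\tau)$: return $\{j\in[d]:\hat c_A(i,j)>4\tau\}$.
3. $\mathrm{Fit}(A,T,\tau)$: measure the pairs in $T$ and replace $A$ by $\mathrm{Reduce}(0,A,T,\tau)$. Let $\hat\Delta_A\hat\Delta_A^\top$ be the best positive semidefinite approximation of $\hat\Pi_{AA}$ of rank at most one. Return $\hat\beta=\hat\Sigma_{AA}^{-1}\hat\Delta_A$, padded with zeros, and $\hat\psi(x)=\operatorname{sign}((x-\hat\mu_0)^\top\hat\beta)$.

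Both also draw a *seed* $R$ that contains each feature independently with probability $p$, and both measure all single features in round 1. They halt with a trivial output if a set exceeds the size allowed by Lemma 3, so their cost bounds hold surely.

### 3.1 Algorithm Explore

This algorithm is a breadth-first search in a graph of partial covariances. Its inputs are $r$ and thresholds $\tau_1\ge\dots\ge\tau_{h+1}$, and it takes $p=d^{-1/(r+1)}$. For $i\in\{0\}\cup[d]$ define $A_0(i)=\emptyset$ and
$$A_t(i)=\mathrm{Reduce}(i,A_{t-1}(i),R,\tau_t),\qquad \Gamma(i)=\bigcup_{t=1}^h\mathrm{Flag}(i,A_t(i),\tau_t).$$

1. In round 1, measure $R\times[d]$ and set $T_1=\Gamma(0)$.
2. In round $k+1\le r$, measure $T_k\times[d]$ and set $T_{k+1}=T_k\cup\bigcup_{i\in T_k}\Gamma(i)$.
3. Set $\hat T=R\cup T_r$ and return $\mathrm{Fit}(\emptyset,\hat T,\tau_{h+1})$.

### 3.2 Algorithm Pursue

The inputs are $K$ and $\tau$, and there are $2K$ rounds. Take $p=\sqrt{(\log d)/d}$, $T_0=R$ and $A_{-1}=\emptyset$. For $k=0,\dots,K-1$:

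1. Measure the pairs in $T_k$ and set $A_k=\mathrm{Reduce}(0,A_{k-1},T_k,\tau)$.
2. Measure $A_k\times[d]$ and set $T_{k+1}=T_k\cup\mathrm{Flag}(0,A_k,\tau)$.

Finally set $\hat T=T_K$ and return $\mathrm{Fit}(A_{K-1},\hat T,\tau)$. Write $A_K$ for the set that Fit produces.

## 4 Main Result

For $1\le r<s$ define
$$\Theta_r=\min_{w_0+\dots+w_r\le s}\ \sum_{k=1}^r\operatorname{arcosh}\sqrt{\Big(1+\frac1{(D-1)w_{k-1}}\Big)\Big(1+\frac1{(D-1)w_k}\Big)}, \tag{2}$$
where the $w_k$ are positive integers. For $r\ge s$ put $\Theta_r=\infty$. One may read $w_k$ as the number of relevant features hidden at depth $k$.

The formula comes from a sharp matrix inequality. For a positive definite $J$ indexed by $0,\dots,r$, write $G=J^{-1}$ and $\ell(J)=G_{0r}^2/(G_{00}G_{rr})$. This quantity is unchanged by diagonal rescaling of $J$. If $Jz$ is a multiple of $e_0$, then
$$\min_{x:\,x_r=0}(z-x)^\top J(z-x)=z_r^2/G_{rr}=\ell(J)\,z^\top Jz. \tag{3}$$

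**Proposition 1.** *Let $a_0,\dots,a_r>1$, and define $\phi_k>0$ by*
$$\cosh^2\phi_k=\frac{a_{k-1}a_k}{(a_{k-1}-1)(a_k-1)}.$$
*Every tridiagonal $J\succeq I$ with $J_{kk}\le a_k$ satisfies $\ell(J)\le1/\cosh^2(\phi_1+\dots+\phi_r)$. Equality holds for some such $J$ with $J_{kk}=a_k$.*

*Proof.* Consider positive definite forms $\alpha x^2-2bxy+\delta y^2$ with $b>0$. Define the *length* $\phi>0$ of such a form by $\cosh^2\phi=\alpha\delta/b^2$.

To *merge* a form $(\alpha,b,\delta)$ in $(x,y)$ with a form $(\alpha',b',\delta')$ in $(y,z)$, add them and minimize over $y$. With $\sigma=\delta+\alpha'$, the result is
$$(\alpha-b^2/\sigma,\ \ bb'/\sigma,\ \ \delta'-b'^2/\sigma). \tag{4}$$
Put $t=\alpha'/\delta$. By Cauchy–Schwarz, the length $\phi''$ of (4) satisfies
$$\cosh^2\phi''=(\sinh^2\phi+t\cosh^2\phi)(\sinh^2\phi'+t^{-1}\cosh^2\phi')\ge\cosh^2(\phi+\phi').$$
So length is superadditive under merging.

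If some $J_{k-1,k}$ is zero, then $\ell(J)=0$. Otherwise every $J_{kk}>1$, and after sign changes $J_{k-1,k}=-b_k<0$. Lowering $a_k$ only strengthens the claim, so assume $J_{kk}=a_k$.

The Cholesky pivots of $J-I$ are $\pi_0=a_0-1$ and $\pi_k=a_k-1-b_k^2/\pi_{k-1}$. Since $J-I\succeq0$ and no $b_k$ vanishes, $\pi_k>0$ for $k<r$, and $\pi_r\ge0$. Put $p_k=\pi_{k-1}/(a_{k-1}-1)$, $q_k=1-p_{k+1}$ for $1\le k<r$, and $q_r=1$. Then $b_k^2\le p_kq_k(a_{k-1}-1)(a_k-1)$ and
$$x^\top Jx=\sum_{k=1}^r\big(p_ka_{k-1}x_{k-1}^2-2b_kx_{k-1}x_k+q_ka_kx_k^2\big).$$
The $k$th form has length at least $\phi_k$. Merging all $r$ forms gives the Schur complement of $J$ on $\{0,r\}$, which is the inverse of the corresponding $2\times2$ block of $G$. Its length $\phi$ therefore satisfies $\ell(J)=1/\cosh^2\phi$. Superadditivity gives the bound.

For equality, let $f_\phi$ be the form $(\coth\phi,\,1/\sinh\phi,\,\coth\phi)$. By (4), $f_\phi$ and $f_{\phi'}$ merge to $f_{\phi+\phi'}$. So the matrix $H$ of $\sum_kf_{\phi_k}(x_{k-1},x_k)$ has $\ell(H)=1/\cosh^2(\sum_k\phi_k)$. Each form
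$$f_{\phi_k}(x,y)-\coth\phi_k\,(x^2/a_{k-1}+y^2/a_k)$$
has positive diagonal and determinant zero. Summing over $k$ gives $H\succeq\operatorname{diag}(H_{kk}/a_k)$. Rescaling $H$ to have diagonal $(a_k)$ gives the required $J$. ∎

We next pass from single features to layers of features. A *$\zeta$-chain* consists of a set of at most $s$ indices, partitioned into possibly empty layers $U_0,\dots,U_r$, together with a matrix $\Sigma'$ and a vector $b$ on those indices, such that:

- $\Sigma'\succeq I$, its diagonal is at most $D$, and $b^\top\Sigma'b\le\rho$;
- $|\Sigma'_{ij}|\le\zeta$ whenever $i\in U_k$, $j\in U_l$ and $|k-l|\ge2$;
- $|(\Sigma'b)_j|\le\zeta$ for $j\notin U_0$.

Its *loss* is the minimum of $(b-x)^\top\Sigma'(b-x)$ over vectors $x$ that vanish on $U_r$.

**Proposition 2.** *For every $\epsilon>0$ there is $\zeta>0$, depending only on $r,s,D,\rho,\epsilon$, such that every $\zeta$-chain has loss at most $\rho/\cosh^2\Theta_r+\epsilon$.*

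*Proof.* Up to relabelling there are finitely many partitions. For each of them, $(\Sigma',b)$ ranges over a compact set on which the loss is continuous. It therefore suffices to show that a $0$-chain has loss at most $\rho/\cosh^2\Theta_r$.

Suppose $b$ vanishes on some layer $U_k$, as it must if $r\ge s$. Let $b'$ be its restriction to the later layers. Then $0=b'^\top\Sigma'b=b'^\top\Sigma'b'$. Hence $b'=0$ and the loss is zero.

Otherwise let $W$ have the orthonormal columns $b_{U_k}/\|b_{U_k}\|_2$, padded with zeros, and write $b=Wz$. The matrix $J=W^\top\Sigma'W\succeq I$ is tridiagonal, and $Jz=W^\top\Sigma'b$ is a multiple of $e_0$. The block of $\Sigma'-I$ on $U_k$ is positive semidefinite with trace at most $(D-1)|U_k|$, so $J_{kk}\le1+(D-1)|U_k|$. By (3) the loss is at most $\ell(J)\rho$. Proposition 1 and (2) finish the proof. ∎

The next lemma contains all the probability needed for the upper bounds.

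**Lemma 3.** *Assume (A1) and (A3). Let $\tau_*$ be the smallest threshold used by either algorithm, let $\nu=\nu(\tau_*)$, and let $0<\xi\le\min(\tau_*,1)$. For a suitable $n_0=\mathrm{poly}(M,1/\xi)\log d$, the following hold with probability at least $1-3/d$.*

*(i) If a call $\mathrm{Reduce}(i,\cdot,T,\tau)$ returns $A$, then $|A|\le\nu(\tau)$. Moreover $|c_A(i,j)|\le3\tau$ for $j\in T$, and $|c_A(i,j)|\le5\tau$ for $j\in[d]\setminus\mathrm{Flag}(i,A,\tau)$.*

*(ii) $|R|\le2pd+\log d$. If $T\supseteq R$ in (i), then $|\mathrm{Flag}(i,A,\tau)|\le F:=\lceil p^{-1}(\nu+2)\log(d+1)\rceil$.*

*(iii) If $\mathrm{Fit}(\cdot,T,\tau)$ produces $A$, then $\min_\pm\|\hat\beta\pm P_A\beta\|_2\le\xi$ and $\Upsilon(\hat\psi)\le\Phi(-\sqrt{\rho(A)})+\xi$. Also $E(A)\le E(C)+6\tau\sqrt{|C|\rho}$ for every $C\subseteq T$.*

*Proof.* Regard the samples for all pairs as drawn in advance. Since $\Delta_j^2\le D\rho$, the variables $Z$ in (1) have eighth moments bounded by $\mathrm{poly}(M)$. Median of means and a union bound then give entrywise accuracy $\xi'$ for $\hat\Sigma,\hat\Pi,\hat\mu_0$ with probability $1-1/d$, once $n_0\ge\mathrm{poly}(M,1/\xi')\log d$.

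The plug-in formulas involve only products, square roots, a rank-one factorization, and the inverse of $\Sigma_{AA}\succeq I$. So a polynomially small $\xi'$ makes $\hat c_A$ accurate to within $\xi$ for all $|A|\le\nu$, and likewise $\hat\beta$ up to sign.

(i) A feature $j$ is added only if $|c_A(i,j)|>\tau$. Adding it lowers $c_A(i,i)$ by $c_A(i,j)^2/c_A(j,j)>\tau^2/D$. Earlier calls that built the same set had thresholds at least $\tau$, and $c_\emptyset(i,i)\le M$. This bounds $|A|$. The other two bounds follow from $\xi\le\tau$.

(ii) The bound on $|R|$ fails with probability at most $1/d$, by Chernoff's inequality. For the second claim we may assume $F\le d$. For each of the at most $(d+1)^{\nu+1}$ choices of $(i,A)$, fix $F$ features with the largest values of $|c_A(i,j)|$. The seed misses them all with probability at most $e^{-pF}$. So with probability $1-1/d$ it meets every one of these sets. By (i), the set $\{j:|c_A(i,j)|>3\tau\}$ avoids $R$, so it has fewer than $F$ elements. It contains every flagged feature.

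(iii) A direct calculation, as in [1], gives
$$\Upsilon(\hat\psi)\le\Phi\Big(-\frac{|\Delta^\top\hat\beta|-|(\hat\mu_0-\mu_0)^\top\hat\beta|}{\|\hat\beta\|_\Sigma}\Big).$$
At $(\hat\beta,\hat\mu_0)=(\pm P_A\beta,\mu_0)$ the right side equals $\Phi(-\sqrt{\rho(A)})$. If $\rho(A)\ge\xi^2$, polynomially small errors change it by at most $\xi$. If $\rho(A)<\xi^2$, the claim follows from $\Upsilon\le1/2$.

Finally let $u=P_A^\perp\beta$. By (i) and $\|P_C\beta\|_1\le\sqrt{|C|\rho}$,
$$E(A)=\langle u,P_C^\perp\beta\rangle+\langle u,P_C\beta\rangle\le\tfrac12E(A)+\tfrac12E(C)+3\tau\sqrt{|C|\rho}.\qquad∎$$

**Theorem 4.** *Fix $r,s\ge1$, $D>1$ and $\rho>0$, and consider the mixtures of signal energy $\rho$ that satisfy (A1)–(A3).*

*(a) Let $\epsilon>0$. With suitable thresholds, Explore has cost $O(d^{2-1/(r+1)})$ and takes $O(\log d)$ samples per pair. For every such mixture, with probability at least $1-3/d$,*
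$$\Upsilon(\hat\psi)\le\Phi(-\sqrt\rho\,\tanh\Theta_r)+\epsilon.$$

*(b) Let $N=\lfloor d/s\rfloor$. For every $r$-round procedure of cost $Q$, there is such a mixture for which, with probability at least $1-Q/N^2-\sqrt Q/N$,*
$$\rho(\hat T)\le\rho\tanh^2\Theta_r,\qquad\text{and hence}\qquad\Upsilon(\hat\psi)\ge\Phi(-\sqrt\rho\,\tanh\Theta_r).$$
*This remains true if every sample comes with its label $Y$.*

The constants in (a) depend on $r,s,D,\rho,\epsilon$. Together, (a) and (b) identify $\Phi(-\sqrt\rho\tanh\Theta_r)$ as the best rate attainable at cost $o(d^2)$.

*Proof of (a).* Fix $\epsilon'>0$, and take $\zeta$ from Proposition 2 applied with $\epsilon'$. Set
$$\eta=\frac{\zeta}{4\sqrt D},\quad h=\Big\lceil\frac{(s+1)M}{\eta^2}\Big\rceil,\quad\tau_1=\frac\zeta{10},\quad\tau_t=\min\Big\{\tau_{t-1},\frac{\eta}{3\sqrt{(s+1)\nu(\tau_{t-1})}}\Big\}$$
for $2\le t\le h$. The last threshold $\tau_{h+1}$ is a constant chosen below. We work on the event of Lemma 3.

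*Cost.* We have $|R|=O(d^{r/(r+1)})$ and $|T_k|\le(1+hF)^k=O(d^{k/(r+1)}\log^kd)$. The cost is at most $d(1+|R|+|T_{r-1}|)+|\hat T|^2$, where $T_0=\emptyset$. This is $O(d^{2-1/(r+1)})$.

*A common conditioning set.* We claim that some $A\subseteq R$ with $|A|\le(s+1)\nu(\tau_h)$ satisfies
$$|c_A(i,j)|\le\zeta\quad\text{for all }i\in S\cup\{0\}\text{ and }j\in[d]\setminus\Gamma(i). \tag{5}$$
Here $\Gamma(i)$ is defined for every $i$ from the samples drawn in advance.

Let $u_t(i)=P^\perp_{A_t(i)}v_i$. The sets $A_t(i)$ increase with $t$, so
$$\sum_{t=1}^h\sum_{i\in S\cup\{0\}}\|u_{t-1}(i)-u_t(i)\|_\Sigma^2\le(s+1)M.$$
Hence for some $t$, all these differences have norm at most $\eta$. Put $A=\bigcup_{i\in S\cup\{0\}}A_{t-1}(i)$.

Since $A\subseteq R$ and $\Sigma_{AA}\succeq I$, Lemma 3(i) gives $\|P_Au_t(i)\|_\Sigma\le3\tau_t\sqrt{|A|}\le\eta$. Also $P_A^\perp v_i=P_A^\perp u_{t-1}(i)$. Therefore
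$$\|P_A^\perp v_i-u_t(i)\|_\Sigma\le\|u_{t-1}(i)-u_t(i)\|_\Sigma+\|P_Au_t(i)\|_\Sigma\le2\eta.$$
For $j\notin\Gamma(i)$ we obtain $|c_A(i,j)|\le5\tau_t+2\eta\sqrt D\le\zeta$, which is (5).

*The chain.* Let $S'=S\setminus A$, $\Sigma'=(c_A(i,j))_{i,j\in S'}$ and $b=\beta_{S'}$. As a Schur complement, $\Sigma'$ inherits (A3). Moreover $(\Sigma'b)_j=c_A(0,j)$ and $b^\top\Sigma'b=E(A)\le\rho$.

Put $U_k=S'\cap(T_{k+1}\setminus T_k)$ for $k<r$, and $U_r=S'\setminus T_r$. The set $\Gamma(0)=T_1$ misses every $U_l$ with $l\ge1$. If $i\in U_k$ and $k+2\le l\le r$, then $\Gamma(i)\subseteq T_{k+2}$ misses $U_l$. So (5) makes this a $\zeta$-chain.

Its loss is $E(C)$ for $C=A\cup(S\cap T_r)\subseteq\hat T$. Proposition 2 gives $E(C)\le\rho/\cosh^2\Theta_r+\epsilon'$. Since $|C|\le s+(s+1)\nu(\tau_h)$, we can fix $\tau_{h+1}$ in advance so that $6\tau_{h+1}\sqrt{|C|\rho}\le\epsilon'$. By Lemma 3(iii), the final fit retains energy at least $\rho\tanh^2\Theta_r-2\epsilon'$. Taking $\epsilon'$ and $\xi$ small proves (a).

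*Proof of (b).* There is nothing to prove if $r\ge s$. Otherwise take widths $w_k$ that attain (2), and let $J$ be the extremal matrix of Proposition 1 for $a_k=1+(D-1)w_k$.

*The mixtures.* Arrange features in layers $0,\dots,r$, where layer $k$ has $N$ blocks of $w_k$ features each. Let $\Sigma_0$ be block diagonal, equal to $I+(D-1)\mathbf 1\mathbf 1^\top$ on each block and to the identity on any unused features.

Choose one block $B_k$ from each layer, uniformly and independently. Let $W$ have columns $\mathbf 1_{B_k}/\sqrt{w_k}$, and set
$$\Sigma=\Sigma_0+W(J-\operatorname{diag}J)W^\top,\qquad\Delta=\sqrt{\rho/G_{00}}\;We_0,\qquad\mu_0=0.$$
On the union of the chosen blocks, $\Sigma$ equals $I+W(J-I)W^\top$, so (A3) holds. Also $\Sigma W=WJ$. Hence $\beta=Wz$ with $z=\sqrt{\rho/G_{00}}\,Ge_0$, so (A2) holds and the signal energy is $\rho$.

If $x$ vanishes on $B_r$, then $(W^\top x)_r=0$. The range of $W$ is invariant under $\Sigma$, so (3) gives
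$$\|\beta-x\|_\Sigma^2\ge(z-W^\top x)^\top J(z-W^\top x)\ge\rho/\cosh^2\Theta_r.$$
It therefore suffices to bound the probability that $\hat T$ meets $B_r$.

*Each round reveals at most one layer.* Obtain $\Sigma^{(k)}$ from $\Sigma$ by zeroing the entries between $B_{l-1}$ and $B_l$ for all $l\ge k$. It is a block diagonal part of $\Sigma$, so it is positive definite. It depends only on $B_0,\dots,B_{k-1}$.

Consider an ideal experiment in which round $k$ uses $\Sigma^{(k)}$ in place of $\Sigma$. In that experiment the panels of round $k$ are independent of $(B_{k-1},\dots,B_r)$. So each pair observed in round $k$ is one of the zeroed pairs with probability at most $N^{-2}$. The chance that this happens in any round is at most $Q/N^2$.

A panel that contains no zeroed pair has the same law, jointly with $Y$, under $\Sigma$ and $\Sigma^{(k)}$. The real and ideal experiments can thus be coupled to agree with probability at least $1-Q/N^2$. In the ideal experiment $\hat T$ is independent of $B_r$, and meets it with probability at most $\sqrt Q/N$. These bounds hold on average over the blocks, and hence for some choice of blocks. ∎

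To evaluate $\Theta_r$, let
$$\theta(w)=\operatorname{arcosh}\Big(1+\frac1{(D-1)w}\Big)=2\operatorname{arsinh}\frac1{\sqrt{2(D-1)w}}.$$

**Corollary 5.** *For $r<s$,*
$$r\,\theta(s/r)\le\Theta_r\le r\,\theta\big(\lfloor s/(r+1)\rfloor\big)\le\sqrt{\frac{8r^3}{(D-1)s}}.$$
*If $D$ and $\rho$ are fixed, $s\to\infty$ and $2r^3/((D-1)s)\to x^2$ for some $x>0$, then the rate in Theorem 4 tends to $\Phi(-\sqrt\rho\tanh x)$.*

*Proof.* Equal widths give the middle inequality. The last follows from $\theta(w)\le\sqrt{2/((D-1)w)}$ and $\lfloor s/(r+1)\rfloor\ge s/(4r)$.

For the first, $\log(1+1/((D-1)w))$ is convex in $w$, so the $k$th term of (2) is at least $\theta((w_{k-1}+w_k)/2)$. The derivative $\theta'(w)=-1/(w\sqrt{1+2(D-1)w})$ is negative and increasing. Jensen's inequality now gives $\Theta_r\ge r\theta(s/r)$.

The limit follows from $\theta(w)\sim\sqrt{2/((D-1)w)}$ as $w\to\infty$. ∎

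Thus an asymptotically hardest mixture has about $s^{1/3}$ layers, each with about $s^{2/3}$ relevant features.

**Remark.** If (A3) is replaced by $I\preceq\Sigma\preceq\kappa I$ with $\kappa>1$, Theorem 4 holds for $r<s$ with $\Theta_r=r\operatorname{arcosh}\frac{\kappa+1}{\kappa-1}$.

For the upper bound, $\Sigma'$ and $J$ inherit the spectral bounds. Alternating signs conjugate $J$ to $2\operatorname{diag}J-J$, so $2\operatorname{diag}J\preceq(1+\kappa)J$. Rescaled to constant diagonal $(1+\kappa)/2$, the matrix $J$ therefore still dominates $I$, and Proposition 1 applies. For the lower bound, take $w_k=1$ and $D=(1+\kappa)/2$. The same conjugation shows that the extremal $J$ satisfies $J\preceq\kappa I$.

This special case is the Chebyshev rate of conjugate gradients [14]. At $r=1$ it gives the constant $2\sqrt\kappa/(1+\kappa)$ of Bickel and Levina [7].

We now show that nearly linear cost is possible with a constant factor more rounds.

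**Theorem 6.** *Assume (A1)–(A3) and let $0<\epsilon\le1/2$. Run Pursue with*
$$\tau=\frac\epsilon{10}\sqrt{\rho/s},\qquad K=\min\Big\{s,\ \big\lceil(4Ds\log^2(2/\epsilon))^{1/3}\big\rceil\Big\}.$$
*Its cost is at most $C_0d\log d$, and its sample size and running time are at most $C_0d\log^2d$, where $C_0$ is polynomial in $s,D,\rho,1/\rho,1/\epsilon$. With probability at least $1-3/d$,*
$$E(A_K)\le\epsilon\rho\qquad\text{and}\qquad\Upsilon(\hat\psi)\le\Phi(-\sqrt\rho)+\epsilon.$$

By Theorem 4(b) and Corollary 5, any procedure of cost $o(d^2)$ that guarantees $E(\hat T)\le\epsilon\rho$ with high probability needs $r\ge s$ or $r^3\ge(D-1)s\log^2(1/\epsilon)/32$. For $D\ge2$, the $2K$ rounds of Pursue are therefore optimal for this guarantee up to an absolute constant.

*Proof.* Lemma 3 gives $|A_K|\le\nu(\tau)$ and $|T_K|\le|R|+KF=O(\sqrt{d\log d})$, with polynomial constants. The resource bounds follow.

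Write $u_k=P_{A_k}^\perp\beta$ and $E_k=E(A_k)$, and let
$$U_k=S\cap(T_{k+1}\setminus T_k),\qquad s_k=|S\setminus T_k|,\qquad m_k=\|\beta_{S\setminus T_k}\|_2^2.$$
The vector $u_k$ agrees with $\beta$ outside $T_k$, so (A3) gives $m_k\le E_k$.

By Lemma 3(i), $|\langle u_k,e_j\rangle|\le5\tau$ for $j\in S\setminus U_k$, and $|\langle u_{k+1},e_j\rangle|\le3\tau$ for $j\in U_k$. Also $5\tau\|\beta\|_1\le\epsilon\rho/2$. Hence
$$E_k=\langle u_k,\beta\rangle\le\langle u_k-u_{k+1},\beta_{U_k}\rangle+\epsilon\rho/2.$$
Here $\|u_k-u_{k+1}\|_\Sigma^2=E_k-E_{k+1}$ and $\|\beta_{U_k}\|_\Sigma^2\le D|U_k|(m_k-m_{k+1})$.

Let $\Psi_k=E_k+m_k$, so that $E_k\le\Psi_k\le2E_k$. Whenever $E_k>\epsilon\rho$,
$$\tfrac12\Psi_k\le E_k\le2\sqrt{D|U_k|(E_k-E_{k+1})(m_k-m_{k+1})}\le\sqrt{D|U_k|}\,(\Psi_k-\Psi_{k+1}).$$
In that case $U_k\ne\emptyset$ and $\Psi_{k+1}\le\Psi_k\exp(-1/(2\sqrt{D|U_k|}))$. Note also that $s_k=0$ implies $E_k\le3\tau\|\beta\|_1\le\epsilon\rho$.

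The sequence $E_k$ is nonincreasing, and $U_k,U_{k+1},\dots$ are disjoint subsets of $S\setminus T_k$. Jensen's inequality for $w\mapsto w^{-1/2}$ therefore gives
$$E_{k+t}>\epsilon\rho\quad\Longrightarrow\quad t<s_k\ \text{ and }\ E_{k+t}\le2E_k\exp\Big(-\frac{t^{3/2}}{2\sqrt{Ds_k}}\Big). \tag{6}$$
Taking $k=0$ and $t=K$ shows that $E_K>\epsilon\rho$ is impossible.

Finally, $\Phi(-\sqrt{(1-\epsilon)\rho})-\Phi(-\sqrt\rho)\le\epsilon\sqrt\rho\,\Phi'(\sqrt{\rho/2})\le\epsilon/2$. Lemma 3(iii) with $\xi\le\epsilon/2$ completes the proof. ∎

### 4.1 Recovery of relevant features

The cube root also governs exact recovery, even when all nonzero coefficients of $\beta$ have the same order of magnitude.

**Theorem 7.** *Assume (A1)–(A4).*

*(a) Run Pursue with the threshold $\tau$ of Theorem 6 for $\epsilon=\gamma/(16s)$, and with*
$$K=\big\lceil(4Ds\log^2(4/\gamma))^{1/3}\big\rceil+\big\lceil12(Ds)^{1/3}\big\rceil.$$
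*The resource bounds of Theorem 6 hold. With probability at least $1-3/d$, the set $\hat S=\{j:|\hat\beta_j|>\frac12\sqrt{\gamma\rho/s}\}$ equals $S$.*

*(b) Let $x>0$ satisfy $x/\sinh2x>\gamma$, let $s$ be large enough in terms of $D,x,\gamma$, and let $r=\lfloor((D-1)sx^2/2)^{1/3}\rfloor$. For every $r$-round procedure of cost $o(d^2)$, the worst-case probability that $S\subseteq\hat T$ tends to zero as $d\to\infty$.*

Part (b) applies to every $\gamma<1/2$. For small $\gamma$ one can take $x\sim\frac12\log(1/\gamma)$, so the two parts agree in their dependence on both $s$ and $\gamma$.

*Proof.* (a) By (6), the first $\lceil(4Ds\log^2(4/\gamma))^{1/3}\rceil$ steps bring $E_k$ down to at most $\gamma\rho/2$.

Suppose $E_k\le2^{-l}\gamma\rho$ for some $l\ge1$. Then (A4) and $m_k\le E_k$ give $s_k\le2^{-l}s$. If $2^{-l}s\ge1$, then $2^{-l-1}\gamma>\epsilon$, and (6) shows that a further
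$$\lceil2(2^{-l}Ds)^{1/3}\rceil\le3(2^{-l}Ds)^{1/3}$$
steps bring the lost energy down to at most $2^{-l-1}\gamma\rho$. Summed over $l\ge1$, this is fewer than $12(Ds)^{1/3}$ steps.

Thus $s_K=0$, and so $E_K\le\epsilon\rho$. By (A3), $\|P_{A_K}\beta-\beta\|_2\le\frac14\sqrt{\gamma\rho/s}$. Lemma 3(iii) with $\xi<\frac14\sqrt{\gamma\rho/s}$ gives $\hat S=S$.

(b) Use the construction of Theorem 4(b) with equal widths $w=\lfloor s/(r+1)\rfloor$. That proof shows that $\hat T$ misses $B_r$ with probability $1-o(1)$. It remains to check that $B_r\subseteq S$ and that (A4) holds.

Put $\theta=\theta(w)$ and $a=1+(D-1)w$. The matrix $H$ of Proposition 1 has diagonal $(1,2,\dots,2,1)\coth\theta$ and off-diagonal entries $-1/\sinh\theta$. The vector $y_k=\cosh((r-k)\theta)$ satisfies $Hy=\sinh(r\theta)e_0$ and $y^\top Hy=\frac12\sinh2r\theta$.

Up to a common factor, $z_k=y_k\sqrt{H_{kk}/a}$. The smallest square of these numbers is $\coth\theta/a=\tanh(\theta/2)>0$. Hence $S=\bigcup_kB_k$, and as $s\to\infty$,
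$$\frac s\rho\min_{j\in S}\beta_j^2=\frac sw\cdot\frac{2\tanh(\theta/2)}{\sinh2r\theta}\longrightarrow\frac x{\sinh2x}>\gamma.\qquad∎$$

## 5 Discussion and Open questions

Marginal screening and the all-pairs method of [1] are the two ends of a trade-off between pairs and rounds. At subquadratic cost, the best misclustering rate after $r$ rounds is $\Phi(-\sqrt\rho\tanh\Theta_r)$, and labels do not improve it. Capturing any fixed fraction of the signal takes on the order of $s^{1/3}$ rounds, while reaching the Bayes rate takes exactly $s$.

Explore establishes the exact value but is not practical. Its constants are very large, and one of them comes from a compactness argument. Pursue has polynomial constants, which we have not optimized. We do not know whether the exact value can be attained at cost $d^{1+o(1)}$.

It also remains open whether $\Sigma\succeq I$ can be weakened to the restricted eigenvalue condition of [1], and what replaces (2) for more than two components, where pairs of features need not determine the clusters.
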